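# What Rank-N-Contrast Learns: Maximum-Entropy Helices

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank-N-Contrast (RnC) learns features for regression by comparing label distances, and then predicts with a linear probe. Its known guarantee is ordinal, and order neither fixes the shape of the features nor makes the label linear in them. We determine the global minimizers of RnC for continuous scalar labels, in the unconstrained features model, in the limit of large batches and weak regularization. In every finite dimension, near-minimizers approach a *helix*, a curve made of circles and possibly a straight axis. Among ordered helices, the loss selects those whose pairwise distances have *maximum entropy*. For unimodal labels, one Fourier inequality decides whether the helix is a straight line, and Gaussian labels satisfy it with equality. For uniform labels in dimension $d$, the helix has one axis and exactly $\lfloor (d-1)/2\rfloor$ circles. The linear probe becomes exact for uniform labels and for labels of unbounded range, although it can fail on the optimal helix of other bounded laws.

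## 1 Introduction

Zha et al. [1] proposed to train an encoder so that, seen from any anchor, feature distances are ranked like label distances. The encoder is then frozen and a linear regressor is fitted. They proved that a batch whose loss is close enough to the infimum is *$\delta$-ordered*, meaning that all comparisons hold with a margin.

This leaves the second stage unexplained. For labels uniform on $(0,1)$, a large multiple of the semicircle $y\mapsto(\cos\pi y,\sin\pi y)$ is $\delta$-ordered on any given batch. Yet its best linear probe has $R^2=96/\pi^4<1$. A straight line is just as well ordered, and so are many other curves. To understand the method, we need to know which of them the loss prefers.

In classification, the corresponding answer is the regular simplex [2, 3]. We give the answer for RnC. Our contributions are:

- **A variational principle.** We compute the optimal value up to $o(1)$ and show that near-minimizers approach maximum-entropy helices.
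- **Rigidity.** We prove that approximate order of a scalar label forces a helix, in any finite feature dimension and with no regularity assumed.
- **Linear probing.** We prove that the probe becomes exact for unbounded and for uniform labels.
- **Collapse and its failure.** We give a necessary and sufficient condition for unimodal labels to collapse to a line. We also show that hard edges in the label density make the features fill all but at most one dimension.

| Label law | Dimension | Optimal features | Probe |
|---|---|---|---|
| Gaussian, triangular | $d<\infty$ | straight line | exact |
| Laplace, logistic, exponential | $3\le d<\infty$ | axis and at least one circle | exact |
| Uniform | $d<\infty$ | axis and $\lfloor (d-1)/2\rfloor$ circles | exact |
| Exponential | $d=\infty$ | explicit infinite-dimensional helix | exact |
| Bounded, positive excess kurtosis | $d=2$ | circular arc | not exact |

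## 2 Related Work

**Optimal Feature Geometry.** Neural collapse [2] is usually analyzed by treating features as free variables with a norm penalty or constraint [4]. Graf et al. [3] obtained the simplex for supervised contrastive learning. For squared-loss regression, Andriopoulos et al. [5] showed collapse to the dimension of the target. Wang and Isola [6] related large-batch InfoNCE to uniformity and entropy estimation, and we follow their idea of reading a log-sum-exp as a density estimate.

Closest to our question, Vock et al. [7] characterize optima of InfoNCE losses with prescribed pair weights, including continuous labels. They note that the optima of kernel-based and rank-based regression losses had not been characterized. RnC lies outside their family, since its denominator changes with the positive sample. Omar and Gal [8] prove a monotonicity property of RnC for a single anchor, which does not identify minimizers.

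**Ordinal Embedding and Helices.** Kleindessner and von Luxburg [9], Arias-Castro [10], and Ellenberg and Jain [11] show that distance comparisons determine dense point sets up to similarity when source and target have equal dimension. Here the target is larger, and that conclusion is false. Von Neumann and Schoenberg [12] classified the curves whose distances are translation invariant. Karkada et al. [13] derive Fourier-shaped features and probe error bounds from translation-invariant co-occurrence statistics. We derive the invariance from order.

## 3 Our Approach: The Entropy of Pairwise Distances

**Problem Setup.** The label law $\mu$ has finite variance and a bounded density $f$. This density is positive almost everywhere on an open interval $I$ of length $L\le\infty$, and zero elsewhere. The labels $y_1,\dots,y_N$ are independent draws, or independent draws each repeated twice, as in the two-view batches of [1]. Features lie in $\mathbb R^d$ for a fixed $d$. When $I$ is unbounded we also allow $d=\infty$, meaning $\ell^2$.

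Write $D_{ij}=\|v_i-v_j\|$, $T_{ij}=|y_i-y_j|$ and $S_{ij}=\{k\ne i:T_{ik}\ge T_{ij}\}$. With the default similarity of [1], the anchor loss and the regularized objective are

$$
l_i=\frac1{N-1}\sum_{j\ne i}\log\sum_{k\in S_{ij}}e^{(D_{ij}-D_{ik})/\varepsilon},
\qquad
F_N=\frac1N\sum_i\big(l_i+\|v_i\|^2\big).
$$

A temperature $\tau$ and penalty weight $\lambda$ reduce to this form by rescaling the features, with $\varepsilon=\tau\sqrt\lambda$. All limits are taken as

$$
N\to\infty,\qquad \varepsilon\to0,\qquad N\varepsilon\to\infty .
$$

**Interpretation.** For ordered features, the inner sum is about $N\varepsilon$ times the density, at $D_{ij}$, of the distances from anchor $i$. Averaging its logarithm gives $\log(N\varepsilon)$ minus an entropy. Violations of order cost $1/\varepsilon$ per unit length. One therefore expects order to become a constraint and entropy the objective. The next section proves this.

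## 4 Theoretical Analysis

The proofs for this section are in Appendix A.

**Notations.** A *representation* is a square-integrable random pair $(V,Y)$ with $Y\sim\mu$ and $V\in\mathbb R^d$. For independent copies, define $D_{ij}$ and $T_{ij}$ as above, and put $D=D_{12}$, $T=T_{12}$. The *disorder* of $V$ is

$$
\Delta(V)=\mathbb E\big[(D_{12}-D_{13})_+\,\mathbf 1\{T_{12}<T_{13}\}\big].
$$

Let $w$ be the density of $T$, which is positive on $(0,L)$. We write $H$ for Shannon entropy, $h$ for differential entropy, MI for mutual information, and $Z$ for a standard Gaussian. The constant $C_\mu=\mathrm{MI}(Y_1;T)-\frac12\log\frac\pi2$ is finite, because $f$ is bounded and has finite variance.

> **Definition 1 (Helices).** A *helix* is a curve $\gamma:\mathbb R\to\mathbb R^d$ with $\|\gamma(y)-\gamma(y')\|^2=\psi(y-y')$, where
> $$\psi(t)=a^2t^2+\int_{(0,\infty)}(1-\cos\omega t)\,d\nu(\omega),\qquad a\ge0,\quad \nu\ge0,\quad\int\min(1,\omega^2)\,d\nu<\infty. \tag{1}$$
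> Put $\rho=\sqrt\psi$. The helix is *ordered* if $\psi$ is nondecreasing on $[0,L)$. It is *optimal* if it minimizes
> $$\mathcal K(\gamma)=\mathrm{KL}\big(\rho(T)\,\big\|\,|Z|\big)$$
> among ordered helices in $\mathbb R^d$. The infimum is denoted $K_d$.

In finite dimension, a helix is congruent to

$$
y\mapsto(ay,\ r_1\cos\omega_1y,\ r_1\sin\omega_1y,\ \dots,\ r_m\cos\omega_my,\ r_m\sin\omega_my),
$$

with distinct frequencies. It has an *axis* if $a>0$, and it spans $2m+\mathbf 1\{a>0\}$ dimensions. Optimizing over scale shows that optimal helices are those that maximize $h(\rho(T))$ subject to $\mathbb E\psi(T)=1$.

> **Theorem 1 (Entropy lower bound).** Let $\varepsilon\le1$, and take any batch and any anchor $i$. Let $H_i$ be the entropy of $\lfloor D_{ij}/\sqrt\varepsilon\rfloor$ for $j$ uniform in $\{1,\dots,N\}$. Let $\Delta_i=N^{-2}\sum_{j,k}(D_{ij}-D_{ik})_+\mathbf 1\{T_{ij}<T_{ik}\}$. Then
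> $$l_i\ge\log(N\varepsilon)-\big(H_i+\log\sqrt\varepsilon\big)+\Big(\frac{\Delta_i}\varepsilon-\log4\Big)_+-3\varepsilon^{1/4}-\frac{\log N}N .$$

> **Theorem 2 (Tightness).** Let $\gamma$ be an ordered helix with $\mathbb E\gamma(Y)=0$ and $\mathcal K(\gamma)<\infty$. The features $v_i=\gamma(y_i)$ satisfy $\mathbb EF_N\le\log(N\varepsilon)+C_\mu+\mathcal K(\gamma)+o(1)$.

> **Theorem 3 (Rigidity).** Let $V_n$ be representations with $\sup_n\mathbb E\|V_n\|^2<\infty$ and $\Delta(V_n)\to0$. Along a subsequence, their distances satisfy $\mathbb E\big|D^{(n)}-\sqrt{c+\psi(T)}\big|\to0$, for an ordered helix in $\mathbb R^d$ and a constant $c\ge0$. If $d<\infty$, then $c=0$.

> **Theorem 4 (Main theorem).** Optimal helices exist, and the following hold.
>
> **(a) Batch.** In probability,
> $$\min_vF_N(v)-\log(N\varepsilon)\to C_\mu+K_d .$$
> If $F_N(v)-\min F_N\to0$ in probability, then in probability
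> $$\inf_{\gamma\text{ optimal}}\ \frac1N\sum_i\|v_i-\gamma(y_i)\|^2\to0 .$$
>
> **(b) Population.** Let $\bar F_N(V)$ be the expectation of $F_N$ on $N$ independent copies of $(V,Y)$. Then $\inf_V\bar F_N(V)-\log(N\varepsilon)\to C_\mu+K_d$. If $\bar F_N(V_N)-\inf\bar F_N\to0$, every subsequence has a further subsequence along which
> $$\mathbb E\|V_N-O_N\gamma(Y)\|^2\to0,$$
> for one optimal helix $\gamma$ and orthogonal maps $O_N$.

**From Batches to the Population.** Part (b) describes the whole feature distribution. In particular, $\mathbb E\|V_N-\mathbb E[V_N\mid Y]\|^2\to0$. Variation among inputs with the same label, such as the webcam identity studied in [1], carries a vanishing share of the feature variance.

**Consequences for the Linear Probe.** Let $\mathrm{err}(V)=\inf_{\beta,b}\mathbb E(Y-\langle\beta,V\rangle-b)^2$. We call the probe *exact* when this is zero.

> **Theorem 5 (Exact linear probing).** Suppose that $I$ is unbounded or that $\mu$ is uniform. Then every optimal helix has $\mathrm{err}(\gamma(Y))=0$, and has an axis if $d<\infty$. The near-minimizers of Theorem 4(b) satisfy $\mathrm{err}(V_N)\to0$.

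For unbounded labels, order alone gives exactness. For uniform labels the semicircle shows that it does not, and the axis comes from entropy maximization.

## 5 The Shape of Optimal Helices

The proofs for this section are in Appendix B.

### 5.1 Main Results

> **Theorem 6 (Collapse to a line).** Let $f$ be unimodal and let $\chi(\omega)=|\mathbb Ee^{i\omega Y}|^2$. If
> $$2\operatorname{Var}(Y)\int_0^\omega s\chi(s)\,ds\le1-\chi(\omega)\qquad\text{for all }\omega>0, \tag{2}$$
> then every optimal helix is a straight line. If (2) fails and $d\ge3$, then no optimal helix is a straight line.

Gaussian laws satisfy (2) with equality. Symmetric triangular laws satisfy it too. Every law with finite positive excess kurtosis violates it.

> **Theorem 7 (Hard edges fill the space).** Let $I$ be bounded, and let $f$ be positive and $C^1$ on its closure. Then every optimal helix spans at least $d-1$ dimensions. For uniform labels it has an axis and exactly $\lfloor(d-1)/2\rfloor$ circles.

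For $d=512$, a uniform scalar label is thus encoded by a line and 255 circles. Under the squared loss, the optimal features for the same label are one-dimensional [5].

> **Proposition 8 (Exponential labels).** Let $\mu$ be standard exponential and $d=\infty$. The optimal helix is unique up to congruence, is infinite-dimensional, and is given by $\mathbb P(|Z|>\rho(t))=e^{-t}$.

### 5.2 Further Discussions

**Is the probe always exact (Appendix B.4)?** No. For bounded labels with positive excess kurtosis and $d=2$, every optimal helix is a circular arc, and $\mathrm{err}(\gamma(Y))>0$.

**What holds for every bounded law?** Let $I=(y_-,y_+)$ and let $\gamma$ be optimal. The quantity
$$\|\gamma(y)-\gamma(y_-)\|^2-\|\gamma(y)-\gamma(y_+)\|^2=\psi(y-y_-)-\psi(y_+-y)$$
is affine in $\gamma(y)$ and strictly increasing in $y$. So a linear probe followed by a monotone scalar map always recovers the label.

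## 6 Limitations

We study global near-minimizers over free features, with a feature penalty standing in for weight decay. We prove no rates and nothing about training dynamics. An encoder meets the hypothesis of Theorem 4(b) only if its input essentially determines the label. Vector labels, fixed batch size, and bounded labels with $d=\infty$ are not covered. Theorem 7 counts the circles but does not bound their radii from below.

## 7 Conclusion

With large batches and weak regularization, RnC maximizes the entropy of pairwise distances over ordered helices. This principle determines when its features collapse to a line, shows that they can instead fill the space, and justifies the linear probe for broad classes of labels.

## A Proofs

### A.1 Proof of Theorem 1

Fix $i$. List all $N$ indices by nondecreasing label distance from $i$, starting with $i$. Put $a_j=D_{ij}/\varepsilon$ and $\ell_j=\log\sum_{k\in S_{ij}}e^{a_j-a_k}$, where $S_{ii}$ is taken to be the whole batch. Each $S_{ij}$ contains $j$ and all later indices. Since $\ell_i\le\log N$ and all $\ell_j\ge0$,

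$$
l_i\ge\frac1N\sum_j\ell_j-\frac{\log N}N .
$$

Group the $a_j$ into bins of width $b=\varepsilon^{-1/2}$. We claim that any set $J$ of $m$ indices from one bin satisfies

$$
\sum_{j\in J}\ell_j\ge m\big(\log(m/b)-3/\sqrt b\big). \tag{3}
$$

Number these indices $1,\dots,m$ in list order. Put $Z_j=\sum_{k=j}^me^{-a_k}$, $p_j=e^{-a_j}/Z_j$ and $c_j=(m-j+1)/m$. Then $\ell_j\ge-\log p_j$. For $j<m$ we have $p_j\le\log(Z_j/Z_{j+1})$, so

$$
\sum_{j\le k}p_j\le1+\log(Z_1/Z_k)\le1+b+\log(1/c_k).
$$

For $\theta>0$, summation by parts gives

$$
\sum_jp_jc_j^\theta\le1+b+\int_0^1\log(1/u)\,d(u^\theta)=1+b+1/\theta .
$$

Apply the AM–GM inequality and $\sum_j\log c_j\ge-m$ to get

$$
-\sum_j\log p_j\ge m\log\frac m{1+b+1/\theta}-\theta m .
$$

The choice $\theta=b^{-1/2}$ proves (3).

Summing (3) over the bins gives $\frac1N\sum_j\ell_j\ge\log N-B$, where $B=H_i+\log b+3/\sqrt b$.

Next apply (3) only to the indices with $\ell_j<\log N$. Splitting each bin in two raises the entropy by at most $\log2$, so

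$$
\frac1N\sum_j(\log N-\ell_j)_+\le B+\log2 .
$$

Let $x_{jk}=(a_j-a_k)_+\mathbf 1\{T_{ij}<T_{ik}\}$. By convexity,

$$
1+\frac{e^{\ell_j}}N\ge\frac1N\sum_ke^{x_{jk}}\ge\exp\Big(\frac1N\sum_kx_{jk}\Big).
$$

Hence $\frac1N\sum_j(\ell_j-\log N)_+\ge\Delta_i/\varepsilon-\log2$. Subtracting gives $\frac1N\sum_j\ell_j\ge\log N-B+\Delta_i/\varepsilon-\log4$. The larger of our two lower bounds is the stated one. ∎

### A.2 Proof of Theorem 2

Let $R=\rho(T)$. Since $\mathcal K(\gamma)<\infty$, $R$ has no atoms. So $\rho$ is strictly increasing on $(0,L)$ and $\mathrm{MI}(Y_1;R)=\mathrm{MI}(Y_1;T)$. By the chain rule for relative entropy, $R$ has a conditional density $p_y$ given $Y_1=y$, the variable $\log p_{Y_1}(R)$ is integrable, and

$$
-h(R\mid Y_1)+\tfrac12\mathbb ER^2=C_\mu+\mathcal K(\gamma). \tag{4}
$$

Put $p_y^\varepsilon(r)=\int_0^\infty e^{-u}p_y(r+\varepsilon u)\,du$. Consider a term $(i,j)$ with independent labels, and condition on $y_i,y_j$. The index $j$ and its possible twin contribute at most 2 to the inner sum. A twin of $i$ is almost surely absent from $S_{ij}$. Every other index contributes $\varepsilon p^\varepsilon_{y_i}(D_{ij})$ in expectation.

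Write $p$ and $p^\varepsilon$ for the values at $(Y_1,R)$. By Jensen's inequality, the expected term is at most

$$
\mathbb E\log(2+N\varepsilon p^\varepsilon)\le\log(N\varepsilon)+\mathbb E\log p+\mathbb E\log\Big(1+\frac2{N\varepsilon p}\Big)+\mathbb E\Big(\frac{p^\varepsilon}p-1\Big)_+ .
$$

The third term tends to zero by dominated convergence. The fourth is at most $\mathbb E\|p_Y^\varepsilon-p_Y\|_{L^1}$, which tends to zero by continuity of translation.

Terms in which $j$ is the twin of $i$ add at most $(\log N)/(N-1)$. The expected penalty is $\frac12\mathbb ER^2$. Now use (4). ∎

### A.3 Proof of Theorem 3

We first show that a long chain of isosceles triangles in finite dimension is periodic.

**Lemma 9.** For each $d<\infty$ there is an integer $P\ge1$ with the following property. Let $M\ge2P$, and let $z_0,\dots,z_M\in\mathbb R^d$ satisfy $\|z_{j+k}-z_j\|=\|z_j-z_{j-k}\|$ for all admissible indices. Then $\|z_{j+P}-z_{k+P}\|=\|z_j-z_k\|$ for all admissible indices.

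*Proof.* Call $n$ consecutive points an $n$-window. Distances at lag $k$ are $k$-periodic, so $n$-windows whose positions differ by a multiple of $n!$ are congruent. Every $(n+n!)$-window therefore contains a congruent copy of every $n$-window.

Set $n_0=1$, $n_{i+1}=(n_i+1)+(n_i+1)!$ and $P=n_{d+1}!$. Let $r_i$ be the least affine dimension of an $n_i$-window. Since $0=r_0\le\dots\le r_{d+1}\le d$, we have $r_i=r_{i+1}$ for some $i\le d$.

Every $(n_i+1)$-window then has dimension at most $r_i$, while every $n_i$-window has dimension at least $r_i$. So all $n_i$-windows have the same affine hull $E$.

On each $(n_i+1)$-window of $z_0,\dots,z_{M-P}$, the shift by $P$ extends uniquely to an isometry of $E$. Consecutive extensions agree on an $n_i$-window, so they coincide. The shift is therefore a single isometry. ∎

**Step 1: the distances converge to a function of the labels.** Cut $I$ into $q$ intervals of equal probability, called cells. Let $\Pi_1$ and $\Pi_2$ average a function of two samples over the first or the second sample within its cell. These operators contract $L^1$ and $L^2$. We claim that every representation satisfies

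$$
\|D-\Pi_2D\|_1\le6\|D\|_2/\sqrt q+4q\Delta(V). \tag{5}
$$

Let the anchor lie in cell $a$. Draw one independent sample from each cell $b$, and let $d_b$ be its feature distance to the anchor. For $b\notin\{1,a,q\}$, let $b^+$ be the neighbor of $b$ farther from $a$. Telescoping gives

$$
\sum_b|d_{b^+}-d_b|\le d_1+d_q+2\sum_b(d_b-d_{b^+})_+ .
$$

The right side has expectation at most $2\sqrt q\|D\|_2+2q^2\Delta(V)$. Given the anchor, the mean absolute deviation of $d_b$ is at most $2\,\mathbb E|d_b-d_{b^+}|$, by comparison with an independent copy of $d_b$. The three omitted cells contribute at most $\sqrt{3/q}\,\|D\|_2$. This proves (5).

By symmetry, $\|D-\Pi_1\Pi_2D\|_1$ is at most twice the bound in (5). The function $\Pi_1\Pi_2D^{(n)}$ is a $q\times q$ step function of the labels, bounded uniformly in $n$. Choose a subsequence along which it converges for every $q$. By (5), the limits form a Cauchy sequence in $L^1$. Thus $D^{(n)}\to G(Y_1,Y_2)$ in $L^1$ for a symmetric function $G$.

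Two closed conditions pass to the limit. First, almost surely the numbers $G(Y_j,Y_k)$, $j\ne k$, for any finite sample are the distances of a configuration in $\mathbb R^d$. Second, almost surely $G(Y_1,Y_2)\le G(Y_1,Y_3)$ whenever $T_{12}<T_{13}$.

A monotone function has countably many jumps. So for almost every $y$, $G(y,\cdot)$ agrees almost everywhere with a nondecreasing function of the distance to $y$. For $g_t(y)=G(y,y+t)$ this gives, almost everywhere on their domains,

$$
g_t(y)=g_t(y-t),\qquad g_s(y)\le g_t(y)\quad(s<t). \tag{6}
$$

**Step 2: finite dimension.** Let $r$ be the largest affine dimension that these configurations attain with positive probability. By Fubini's theorem we can fix $r+1$ labels that give a nondegenerate simplex, such that adding almost any two further labels gives a configuration of dimension $r$. Locate each label by its distances to this simplex. This yields a measurable $\gamma:I\to\mathbb R^d$ with $G(y,y')=\|\gamma(y)-\gamma(y')\|$ almost everywhere.

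For almost every $(y,t)$, the first identity in (6) holds for all three-term progressions in $(y+\mathbb Qt)\cap I$. Given a rational $u$, apply Lemma 9 to $z_j=\gamma(y+jt/m)$, where $m$ is large and $mu\in P\mathbb Z$. Repeated shifts give $g_t(y+ut)=g_t(y)$ whenever both sides are defined.

A measurable function on an interval that is invariant under a dense group of translations is constant almost everywhere. So $G(y,y')=\rho(|y-y'|)$ almost everywhere, with $\rho$ nondecreasing. In particular, $\gamma$ is essentially bounded on compact subsets of $I$.

For $\varphi\in C_c^\infty(I)$ with integral zero, put $m_\varphi=\int\varphi\gamma$. These vectors form a subspace $E$. The inner product

$$
\langle m_\varphi,m_\xi\rangle=-\tfrac12\iint\varphi(y)\xi(y')\rho(|y-y'|)^2\,dy\,dy'
$$

does not change when both test functions are translated. Differentiating gives $\langle m_{\varphi'},m_\xi\rangle+\langle m_\varphi,m_{\xi'}\rangle=0$.

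Since $m_{\varphi'}\in E$, the rule $Am_\varphi=-m_{\varphi'}$ defines a skew-symmetric map on $E$. Extend it by zero. The distribution $\gamma'-A\gamma$ annihilates all test functions with integral zero, so it is constant. By the normal form of a skew-symmetric matrix, $\gamma$ agrees almost everywhere with a helix.

**Step 3: infinite dimension.** Here $I$ contains a half-line, say to the right. Two periodic sets of positive measure with incommensurable periods meet in positive measure on a half-line. Indeed, the mean of the product of their indicators is the product of the means, as one checks on trigonometric polynomials and extends in $L^2$.

By (6), therefore, $\operatorname{ess\,sup}g_s\le\operatorname{ess\,inf}g_t$ for almost every $s<t$. Each rational number thus lies strictly between $\operatorname{ess\,inf}g_t$ and $\operatorname{ess\,sup}g_t$ only for a null set of $t$. So $G^2=\Psi(T)$ almost surely, with $\Psi$ finite and nondecreasing.

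For $s>0$, the matrices with unit diagonal and off-diagonal entries $e^{-s\Psi(T_{jk})}$ are Gaussian kernel matrices, hence positive semidefinite. Take expectations of their quadratic forms and let the size grow. This gives $\mathbb E[g(Y_1)g(Y_2)e^{-s\Psi(T)}]\ge0$ for all bounded $g$.

The functions $gf$ are dense in $L^1(I)$, and $I$ contains a translate of every bounded interval. So $e^{-s\Psi(|y-y'|)}$ defines a nonnegative quadratic form on $L^1(\mathbb R)$. A bounded function with this property agrees almost everywhere with a continuous positive definite function [14].

Put $c=\Psi(0+)$ and $\psi(t)=\Psi(|t|)-c$, with $\psi(0)=0$. Then $\psi$ is even and continuous, and $e^{-s\psi}$ is positive definite for all $s>0$. Such functions have the form (1) [12]. ∎

### A.4 Proof of Theorem 4

**Step 1: a common lower bound.** Put $\eta=\sqrt\varepsilon$ and $\tilde D=\eta(\lfloor D/\eta\rfloor+U)$, where $U$ is independent and uniform on $[0,1]$. Then $|\tilde D-D|\le\eta$ and

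$$
h(\tilde D\mid Y_1)=H(\lfloor D/\eta\rfloor\mid Y_1)+\log\eta .
$$

Define $\Phi(V)=-h(\tilde D\mid Y_1)+\mathbb E\|V\|^2$.

In the population setting, concavity of entropy gives $\mathbb EH_1\le H(\lfloor D/\eta\rfloor\mid Y_1)+o(1)$, where the error comes from the index $j=1$. Theorem 1 then yields

$$
\text{objective}-\log(N\varepsilon)\ge\Phi(V)+(\Delta'/\varepsilon-\log4)_+-o(1), \tag{7}
$$

with $\Delta'=(1-3/N)\Delta(V)$. The $o(1)$ depends only on $N$ and $\varepsilon$.

In the batch setting, take all labels from one infinite sequence. Almost surely, their empirical laws converge to $\mu$ in the quadratic Wasserstein distance. Fix such a sequence. Couple a uniform index $\iota$ with $Y\sim\mu$ so that $\mathbb E|y_\iota-Y|^2\to0$, and put $V=v_\iota$.

Conditioning reduces entropy, so $\frac1N\sum_iH_i\le H(\lfloor D/\eta\rfloor\mid Y_1)$. Hence (7) holds again, now with $\Delta'=\frac1N\sum_i\Delta_i$. Replacing $y_\iota$ by $Y$ changes a random comparison with probability $o(1)$. By Cauchy–Schwarz, $\Delta(V)\le\Delta'+o(1)\|D\|_2$.

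**Step 2: passing to the limit.** For square-integrable $R\ge0$, the quantity

$$
\mathcal H(R)=-h(R\mid Y_1)+\tfrac14\mathbb ER^2
$$

differs by a constant from the relative entropy of $(Y_1,R)$ with respect to $\mu\otimes\mathrm{law}(\sqrt2|Z|)$. It is therefore bounded below, and lower semicontinuous under convergence of $(Y_1,R)$ in law. Since $\mathbb E\|V\|^2=\frac12\mathbb ED^2+\|\mathbb EV\|^2$, we get $\Phi(V)\ge\frac14\mathbb E\|V\|^2-O(1)$.

Consider a sequence along which the left side of (7) is bounded above. Its second moments are then bounded, $\Delta(V)\to0$, and

$$
\Phi(V)=\mathcal H(\tilde D)+\tfrac14\mathbb ED^2+\|\mathbb EV\|^2+o(1). \tag{8}
$$

By Theorem 3, $D\to R=\sqrt{c+\psi(T)}$ in $L^1$ along a subsequence. Lower semicontinuity of each term gives

$$
\liminf\Phi(V)\ge-h(R\mid Y_1)+\tfrac12\mathbb ER^2 .
$$

The map $r\mapsto\sqrt{r^2-c}$ has derivative at least 1, so it does not decrease entropy. By (4), the right side is at least $C_\mu+\mathcal K(\gamma)+c/2\ge C_\mu+K_d$.

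The constant $K_d$ is finite, because a line has finite $\mathcal K$. Together with Theorem 2, this proves the formula for the value in (b).

For (a), the variables $X_N=\min F_N-\log(N\varepsilon)-C_\mu-K_d$ are uniformly bounded below. They satisfy $\liminf X_N\ge0$ almost surely and $\limsup\mathbb EX_N\le0$. Thus $X_N\to0$ in $L^1$.

**Step 3: convergence of the features.** Take near-minimizers. In (a), first pass to a subsequence along which the objective minus $\log(N\varepsilon)$ converges almost surely. All limiting inequalities in Step 2 are then equalities. So $c=0$ and $\gamma$ is optimal, which proves existence. By (8), also $\mathbb EV\to0$ and $\mathbb ED^2\to\mathbb E\psi(T)$. Hence $D\to\rho(T)$ in $L^2$.

Center $\gamma$, and write its singular value expansion as $\gamma(Y)=\sum_k\sigma_ke_k(Y)u_k$. Here $\sigma_k>0$, the vectors $u_k$ are orthonormal, and the functions $e_k$ are orthonormal and centered.

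For centered functions $e,e'$,

$$
\big\langle\mathbb E[Ve(Y)],\mathbb E[Ve'(Y)]\big\rangle=-\tfrac12\mathbb E[D^2e(Y_1)e'(Y_2)] .
$$

This converges to the same expression for $\gamma(Y)$, first for bounded $e,e'$ and then by density. So $b_k=\mathbb E[Ve_k(Y)]$ satisfies $\langle b_k,b_l\rangle\to\sigma_k^2\delta_{kl}$, and for fixed $m$,

$$
\mathbb E\Big\|V-\sum_{k\le m}e_k(Y)b_k\Big\|^2=\mathbb E\|V\|^2-\sum_{k\le m}\|b_k\|^2\to\sum_{k>m}\sigma_k^2 .
$$

Gram–Schmidt gives orthogonal maps $O_N$ with $b_k-\sigma_kO_Nu_k\to0$ for $k\le m$. Letting $m$ grow slowly yields $\mathbb E\|V-O_N\gamma(Y)\|^2\to0$, which proves (b).

Finally, (1) gives $\psi(t)\le\delta+C_\delta t^2$ for every $\delta>0$. So $\mathbb E\|\gamma(Y)-\gamma(y_\iota)\|^2\to0$. The argument applies within every subsequence, which proves (a). ∎

### A.5 Proof of Theorem 5

The last assertion follows from the first and Theorem 4(b), by rotating a probe for $\gamma$ with $O_N$.

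**Unbounded labels.** An optimal helix is nonconstant. Suppose that $a=0$ and that $\nu$ is supported in $[\omega_0,\infty)$ with $\omega_0>0$. Then $\nu$ is finite, and $k(t)=\int\cos\omega t\,d\nu$ is nonincreasing on $[0,\infty)$ with mean value zero. So $k\ge0$ and $k(0)>0$.

But $\int k(t)(1-\cos\omega_0t)t^{-2}\,dt=0$, because the Fourier transform of this nonnegative weight vanishes for $|\omega|\ge\omega_0$. This is a contradiction.

Thus either $a>0$, and the probe is exact, or $\nu$ charges every neighborhood of zero, which requires $d=\infty$. In the second case, realize the helix as $2^{-1/2}(\cos\omega y-1,\sin\omega y)\in L^2(\nu)^2$. Average $\sin(\omega y)/\omega$ with respect to $\nu$ over a compact subset of $(0,1/n)$ of positive mass. These averages are linear probes. They are bounded by $|y|$ and tend to $y$, so they converge in $L^2(\mu)$.

**First variation.** If $\rho(T)$ has a density $p$, then $w=(p\circ\rho)\rho'$ almost everywhere. Hence $\mathcal K(\gamma)=\frac12\log\frac\pi2-h(T)-J(\psi)$, where

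$$
J(\psi)=\mathbb E\log\rho'(T)-\tfrac12\mathbb E\psi(T),\qquad\rho'=\frac{\psi'}{2\sqrt\psi}.
$$

Let $d<\infty$ and let $\psi$ be optimal. Then $\mathbb E\psi(T)=1$. Also $\psi\ge ct^2$ on $[0,L)$ for some $c>0$. This follows from $\psi''(0)>0$ and monotonicity when $L<\infty$, and from the axis when $L=\infty$.

Suppose that $\psi_\delta$ are helices in $\mathbb R^d$ such that, on $[0,L)$ and as $\delta\downarrow0$,

$$
-C\psi'\le\frac{\psi_\delta'-\psi'}\delta\le Ct,\qquad\frac{\psi_\delta'-\psi'}\delta\to s',\qquad s(0)=0 .
$$

They are ordered for small $\delta$. Apply Fatou's lemma to the term $\log\psi'$ of $J$, and dominated convergence to the others. Optimality gives

$$
\Lambda(s):=\mathbb E\Big[\Big(\frac{2s'}{\psi'}-\frac s\psi-s\Big)(T)\Big]\le0 . \tag{9}
$$

**Uniform labels.** Take $I=(0,1)$, so that $w(t)=2(1-t)$. Suppose that an optimal helix has no axis. Let $\omega$ be its lowest frequency, and put

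$$
z=\min(\omega^2/10,\,1),\qquad\kappa=\int_0^1t(1-t)\psi'\,dt=\int_0^1(2t-1)\psi\,dt .
$$

We show that lowering $\omega$ increases $J$.

*Step 1: $\kappa\le1-2z/7$.* Since $\mathbb E\psi(T)=1$, the number $\kappa$ is a weighted average, over the frequencies $2\alpha$ of the helix, of

$$
\kappa_\alpha=\frac{\int_0^1(2t-1)(1-\cos2\alpha t)\,dt}{\int_0^12(1-t)(1-\cos2\alpha t)\,dt}=\frac{\sin^2\alpha-\alpha\sin\alpha\cos\alpha}{\alpha^2-\sin^2\alpha}.
$$

For $\alpha\ge\pi$, this is at most $(1+\alpha/2)/(\alpha^2-1)<5/7$.

For $\alpha<\pi$, put $b_n=2\zeta(2n)(\alpha/\pi)^{2n}$. Then $1-\alpha\cot\alpha=\sum_{n\ge1}b_n$ and $\alpha^2/\sin^2\alpha-1=\sum_{n\ge1}(2n-1)b_n$. So $1/\kappa_\alpha=1+2S_1/S_0$, where $S_0=\sum b_n$ and $S_1=\sum(n-1)b_n$.

Log-convexity of $\zeta$ gives $b_{n+1}\ge qb_n$ with $q=\alpha^2/15\ge z/6$. Thus $S_1\ge q(S_1+S_0)$, and

$$
\kappa_\alpha\le\frac{1-q}{1+q}\le\frac{6-z}{6+z}\le1-\frac{2z}7 .
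$$

*Step 2: $\omega^2<10$.* Comparison with the line $\psi=6t^2$ and Jensen's inequality give $\sqrt6\le\mathbb E\rho'(T)=2\int_0^1\rho$. By Cauchy–Schwarz,

$$
6\le4\int_0^1(3-2t)\psi\,dt\int_0^1\frac{dt}{3-2t}=2(\kappa+2)\log3 .
$$

So $\kappa>0.73>5/7$, and Step 1 forces $z=\omega^2/10<1$.

*Step 3: the perturbation.* The lowest frequency contributes a positive multiple of $\sin(\omega t)/\omega$ to $\psi'$. Replace $\omega$ by $\omega-\delta$ in this expression. Up to a positive factor, the resulting direction is

$$
s'(t)=4t^3\sigma(\omega t),\qquad\sigma(x)=\frac{3(\sin x-x\cos x)}{x^3}=1-\frac{x^2}{10}+\frac{x^4}{280}-\frac{x^6}{15120}+\cdots .
$$

For $x^2\le10$, the alternating series gives

$$
(1-x^2/20)^2\le\sigma(x)\le1-x^2/10+x^4/280\le1 .
$$

Thus (9) applies, $s\le t^4$, and

$$
\mathbb Es(T)=\int_0^1s'(t)(1-t)^2\,dt\le\frac1{15}-\frac z{42}+\frac{z^2}{252}\le\frac{1-2z/7}{15}. \tag{10}
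$$

As in the proof of Hardy's inequality, Cauchy–Schwarz gives $(t^4/4)^2\le\psi(t)\int_0^tu^6/\psi'(u)\,du$. Exchanging integrals,

$$
\mathbb E\frac{s(T)}{\psi(T)}\le\frac{16}3\int_0^1\frac{u^3(1-u)(2-u-u^2)}{\psi'(u)}\,du .
$$

This is finite, since $\mathbb E[s'/\psi']<\infty$ by (9) and $\sigma\ge1/4$. Put

$$
Q_z(u)=3(1-zu^2/2)^2-(2-u-u^2),\qquad M(z)=\int_0^112u^2(1-u)\sqrt{Q_z(u)}\,du .
$$

Step 4 shows that $Q_z\ge Q_1>0$. One more application of Cauchy–Schwarz gives

$$
\mathbb E\Big[\frac{2s'}{\psi'}-\frac s\psi\Big]\ge\frac{16}3\int_0^1\frac{u^3(1-u)Q_z(u)}{\psi'(u)}\,du\ge\frac{M(z)^2}{27\kappa}. \tag{11}
$$

*Step 4: $M(z)>\sqrt{9/5}\,(1-2z/7)$ on $[0,1]$.* We have $Q_1=1+u-2u^2+\frac34u^4$, with derivative $(1-u)(1-3u-3u^2)$. Its minimum on $[0,1]$ is $3/4$. Its maximum occurs at some $u<1/3$ and is at most $9/8+1/108$.

The function $x\mapsto\sqrt{x^2-c}$ is concave on $x>\sqrt c$ for $c\ge0$. So $M$ is concave, and it suffices to check the endpoints. The density $12u^2(1-u)$ has first, second and fourth moments $3/5$, $2/5$ and $3/14$.

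At $z=0$, convexity of $\sqrt{1+u+u^2}$ gives $M(0)\ge1.4>\sqrt{9/5}$.

At $z=1$, the mean of $Q_1$ is $4/5+9/56>0.96$. The chord bound $\sqrt Q\ge(Q+0.88)/1.9$ on $[0.64,1.21]$ gives $M(1)>0.968>\frac57\sqrt{9/5}$.

Steps 1 and 4, with (10) and (11), give $\Lambda(s)>0$. This contradicts (9). ∎

## B Additional Theoretical Analysis

### B.1 Proof of Theorem 6

Rescale the labels so that $\mathbb ET^2=2\operatorname{Var}Y=1$. The best line is then $\rho(t)=t$, with $J=-1/2$. We use the identity

$$
\mathbb E\Big[\Big(\frac{1-\cos\omega t}t\Big)'\Big|_{t=T}\Big]=\mathbb E\int_0^\omega s\cos(sT)\,ds=\int_0^\omega s\chi(s)\,ds . \tag{12}
$$

*Sufficiency.* The superlevel sets of $f$ are nested intervals. The overlap of two nested intervals does not grow as one is shifted away. So $w(t)=2\int f(y)f(y+t)\,dy$ is nonincreasing, a classical fact. The measure $m=-dw$ is therefore nonnegative, and $\int t\,dm=1$. For any ordered helix,

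$$
\mathbb E\rho'(T)\le\int w\,d\rho=\int\rho\,dm\le\frac12+\frac12\int\frac{\psi(t)}t\,dm\le\frac12+\frac12\mathbb E\psi(T).
$$

The last inequality is an equality for $\psi=t^2$. For $\psi=1-\cos\omega t$ it is (2), by (12). It extends to all of (1) by linearity.

Since $\log x\le x-1$, we get $J(\psi)\le-1/2$. Equality forces $\rho'=1$ almost everywhere on $(0,L)$, and forces $d\rho$ to have no singular part there. So $\rho(t)=t$ on $[0,L)$, and the helix is a line.

*Necessity.* If $d\ge3$, then $t^2+\delta(1-\cos\omega t)$ is a helix in $\mathbb R^d$. If the line is optimal, (9) gives $\mathbb E[(s/t)'-s]\le0$ for $s=1-\cos\omega t$. By (12), this is (2). For $d=\infty$, a line that is optimal is also optimal in $\mathbb R^3$, so the same conclusion holds. ∎

**The examples.** Let $B(\omega)$ be the left side of (2) minus the right side. For Gaussian labels, $B=0$ by integration. With a finite fourth moment,

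$$
B(\omega)=\frac{\mathbb ET^4-3(\mathbb ET^2)^2}{24}\,\omega^4+o(\omega^4),
$$

and the numerator is twice the fourth cumulant of $Y$.

For the symmetric triangular law on $[-2,2]$, we have $\chi(s)=(\sin s/s)^4$ and $\mathbb ET^2=4/3$. On $(0,\pi)$, $-\chi'/\chi=4(1/s-\cot s)\ge4s/3$, so $B'\le0$ there. For $\omega\ge\pi$, the integral $\int_0^\infty s^{-3}\sin^4s\,ds=\log2$ gives $B(\omega)\le\frac43\log2+\pi^{-4}-1<0$.

### B.2 Proof of Theorem 7

Let $I=(y_-,y_+)$. Differentiating the formula for $w$ gives

$$
w'(t)=-2f(y_+-t)f(y_+)+2\int_{y_-+t}^{y_+}f(y-t)f'(y)\,dy .
$$

Thus $w\in C^2[0,L]$, it has a simple zero at $L$, and $w'(0)=-f(y_-)^2-f(y_+)^2<0$.

Suppose that an optimal helix spans at most $d-2$ dimensions. We may add $\delta t^2$ to $\psi$, so (9) gives $\mathbb E[T/\psi'(T)]<\infty$. The analytic function $\psi'$ therefore has no zero in $(0,L)$, and at most a simple zero at $L$.

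Near zero, $\rho$ extends to an odd analytic function with $\rho'(0)>0$. Hence $A=w/\rho'$ is $C^1$ on $[0,L]$, and $A'(0)=w'(0)/\rho'(0)<0$.

Choose $\omega$ with $\sin\omega L>0$, and put $s=1-\cos\omega t$. Then $s'\ge-C\psi'$ on $[0,L]$ for some $C$. The two spare dimensions hold the new circle, so (9) applies. However, integration by parts gives

$$
\Lambda(s)=\int_0^LA\,(s/\rho)'\,dt-\mathbb Es(T)\ge-\int_0^L\frac{A's}\rho\,dt-2\ge c\int_0^{t_0}\frac{1-\cos\omega t}t\,dt-C',
$$

where $c,t_0,C'>0$ do not depend on $\omega$. The right side tends to infinity with $\omega$, which is a contradiction.

For uniform labels, Theorem 5 supplies an axis. So $2m+1\in\{d-1,d\}$, which determines the number $m$ of circles. ∎

### B.3 Proof of Proposition 8

Here $T$ is standard exponential. The stated $\rho$ is the only continuous increasing function for which $\rho(T)$ has the law of $|Z|$, that is, for which $\mathcal K=0$. It remains to show that $\psi=\rho^2$ has the form (1).

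Let $m(r)=\int_0^\infty e^{-ru-u^2/2}\,du$ be the Mills ratio, which is completely monotone. Then $\rho'=m(\rho)$, so $\rho$ is increasing and concave. From $m'=rm-1$ we get $\psi''=2(mm'')\circ\rho$. This function is continuous and convex on $[0,\infty)$, and it decreases to zero.

By Pólya's criterion, such a function equals $\int_0^\infty\cos(\omega t)g(\omega)\,d\omega$ for an integrable $g\ge0$. Integrating twice gives (1) with $d\nu=\omega^{-2}g\,d\omega$. This measure is nonzero and has no atoms, so the helix is infinite-dimensional. ∎

### B.4 An Optimal Helix with an Inexact Probe

Let $d=2$, and let $Y$ be bounded with positive excess kurtosis. Normalize $\mathbb ET^2=1$, so that $\mathbb ET^4>3$. Bend the best line into the arc $\psi_\delta=2(1-\cos\sqrt\delta\,t)/\delta$. The direction is $s=-t^4/12$, and $\Lambda(s)=(\mathbb ET^4-3)/12>0$.

By (9), the line is not optimal. Every other nonconstant planar helix is a circle. The function $y$ is not a combination of $1$, $\cos\omega y$ and $\sin\omega y$ on an interval, so $\mathrm{err}(\gamma(Y))>0$. ∎
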